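# How Layering-MCMC Slows Down with Data, and How to Collapse without Slowing Down

Claude

*Autonomous unpublished manuscript*

## Abstract

Layering-MCMC samples Bayesian network structures by collapsing DAGs into root-partitions, and these into layers of about $M$ nodes. Collapsing is meant to speed up mixing. We show that it can do the opposite, and we determine by how much. Given $N$ points from a faithful Gaussian model on $n$ variables, plain structure-MCMC has a relaxation time that stays bounded as $N$ grows. For layering-MCMC the worst case is $N^{\Theta(n-M)}$ whenever $n-M\ge16$, and forests attain it. With single-node moves and $M=o(n)$, the exponent is $(1+o(1))n/4$, as it is for partition-MCMC. We then remove the slowdown by adding random delays to the definition of the root-partition. The resulting sampler has a product-form posterior, like order-MCMC, but no bias. On every modular posterior, its relaxation time exceeds that of structure-MCMC by at most a polynomial factor, and that of order-MCMC by at most a factor independent of the data.

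## 1 INTRODUCTION

Bayesian structure learning averages over directed acyclic graphs (DAGs), usually by Markov chain Monte Carlo (MCMC). The basic sampler, *structure-MCMC* (Madigan and York, 1995), edits one arc at a time. A long line of work seeks faster mixing by *collapsing*, that is, by running the chain on states that each represent many DAGs. Node orders (Friedman and Koller, 2003) and partial orders (Niinimäki et al., 2016) are convenient states, but they overweight DAGs that have many topological orders. *Partition-MCMC* (Kuipers and Moffa, 2017) avoids this bias. *Layering-MCMC* (Viinikka and Koivisto, 2020) merges consecutive parts of a partition into layers of up to $M$ nodes. It pays $O(4^Mn/M)$ additional operations per step, and in experiments it mixes better as $M$ grows.

The support for these state spaces is empirical. Collapsing is known to help Gibbs samplers (Liu, 1994), but that theory does not cover chains whose moves are designed anew for the collapsed space. Zhou and Chang (2023) proved rapid mixing for one sampler on Markov equivalence classes, and showed that another can be slow with few variables and many data points. We know of no such bounds for partitions or layerings. Meanwhile, Nikzad et al. (2025) have observed partition-MCMC mixing poorly on small networks that a sampler in the DAG space handles well.

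This paper studies the following question:

> How large must the layers be for layering-MCMC to keep up with structure-MCMC as data accumulate?

In the worst case, $M$ must be within a constant of the number of nodes $n$. Fix $n$ and let the number of data points $N$ grow. The relaxation time of structure-MCMC then stays bounded, by an easy application of a theorem of Chickering (2002). We show that the worst-case relaxation time of layering-MCMC grows as $N^\gamma$, where

$$\max\Big\{\frac{n-M-15}{12},\ \frac n4-M-2\Big\}\;\le\;\gamma\;\le\;\frac{n-M}{2}\,.$$

If the single-node move of Kuipers and Moffa is included, then also $\gamma\le n/4+1/2$. Thus layers of any affordable size leave the leading term of the exponent unchanged. For $n=100$ and $M=8$, two independent naive Bayes models already force $\gamma\ge15$.

The cause is that a root-partition records the exact depth of every node. Reversing one arc can change many depths. The chain must make these changes in several steps, and in between, each displaced node has to pay for a superfluous parent.

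This suggests letting each node lie a random distance below its deepest parent. We call the resulting sampler *schedule-MCMC*. It moves one node along a line, as order-MCMC does, yet it needs no bias correction of the kind used by Ellis and Wong (2008) or Niinimäki et al. (2016). We prove that its relaxation time is at most $O(n^{10})$ times that of structure-MCMC, for all modular posteriors. We also bound it by that of order-MCMC, up to a factor depending only on $n$.

## 2 PRELIMINARIES

We recall the samplers, two standard bounds on the relaxation time, and the large-sample behavior of the posterior.

### 2.1 PARTITIONS AND LAYERINGS

Let $V$ be a set of $n\ge2$ nodes, and write $G_v$ for the parent set of $v$ in a DAG $G$. A posterior is *modular* if $\pi(G)=\prod_v\pi_v(G_v)$, where each $G_v$ ranges over a family $\mathcal G_v$.

The *depth* of $v$ is $d(v)=1+\max_{u\in G_v}d(u)$, with $\max\emptyset=0$. The *root-partition* $R$ of $G$ lists the nodes by depth, one *part* per depth. Its *$M$-layering* $B$, for $1\le M<n$, is formed from left to right. A part with more than $M$ nodes is a layer by itself. Otherwise, a layer takes as many consecutive parts as fit within $M$ nodes. We write $\pi(R)$ and $\pi(B)$ for the induced probabilities.

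A *block* is a part or a layer. A *relocation* takes some nodes from one block and puts them together into another block or a new block. A *swap* exchanges two nodes in different blocks. Splitting a part in two, joining adjacent parts, and the *node move*, which puts one node anywhere, are all relocations.

Each step of layering-MCMC does one of the following, with fixed positive probabilities: it stays put, makes a Metropolis–Hastings relocation or swap on the layering, or *re-partitions*. To re-partition, it draws $R$ from $\pi$ given $B$, makes a Metropolis–Hastings split, join, or swap on $R$, and returns the layering of the result. The proposal probabilities do not depend on the data.

We call the sampler *extended* if re-partitioning may also use node moves. By partition-MCMC we mean the chain on partitions with these four moves. As in the experiments of Viinikka and Koivisto (2020), no moves are made in the DAG space.

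### 2.2 RELAXATION TIME

A reversible chain $P$ with stationary distribution $\pi$ has the *flows* $Q(x,y)=\pi(x)P(x,y)$ and the Dirichlet form

$$\mathcal E(f)=\tfrac12\sum_{x,y}Q(x,y)\big(f(x)-f(y)\big)^2 .$$

Its *relaxation time* is the least $\tau\ge1$ such that $\mathrm{Var}_\pi f\le\tau\,\mathcal E(f)$ for all $f$ of finite variance. Taking $f$ to be the indicator of a set $\Omega$ gives

$$\tau\ge\pi(\Omega)\,\pi(\Omega^c)/Q(\Omega,\Omega^c)\,.\tag{1}$$

Suppose there are $s$ states, and every state $x$ is joined to a fixed state $x^*$ by a path whose flows are all at least $\pi(x)/L$, where $L\ge1$. Then

$$\tau\le s^2L\,.\tag{2}$$

Indeed, $\mathrm{Var}_\pi f\le\sum_x\pi(x)(f(x)-f(x^*))^2$, and Cauchy–Schwarz along a simple path bounds each term by $sL\,\mathcal E(f)$. Our use of (1) and (2) follows the analysis of energy barriers by Holley and Stroock (1988).

### 2.3 THE POSTERIOR FOR LARGE DATA SETS

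Here and in Section 3, the data are $N$ independent draws from a nondegenerate Gaussian distribution that is *faithful* to a DAG $G^*$. This means that its conditional independences are exactly the d-separations of $G^*$. Every DAG has such a distribution. We use the BGe score with fixed hyperparameters and the uniform prior on all DAGs.

The distribution is fixed and $N\to\infty$. Write $x\lesssim y$ if $x/y$ is bounded in probability, and $x\asymp y$ if also $y\lesssim x$. Put $\epsilon:=N^{-1/2}$.

A DAG $G$ is an *I-map* if the distribution factorizes along it. We then let $h(G)$ be its number of arcs minus that of $G^*$. An arc $u\to v$ is *covered* if $G_v=G_u\cup\{u\}$. Reversing a covered arc preserves the equivalence class and the score. By Chickering (2002, Theorem 4), every I-map can be reached from $G^*$ by covered reversals and arc additions, with a DAG at every step. In particular, an I-map consists of an orientation of the skeleton of $G^*$ and $h(G)$ *extra* arcs.

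**Lemma 1.**

(a) *If the DAG $G'$ is $G$ with one arc added, then $\pi(G')\gtrsim\epsilon\,\pi(G)$.*

(b) *Every DAG $G$ is joined to $G^*$ by a path of additions, deletions, and covered reversals on which each DAG has probability $\gtrsim\pi(G)$.*

(c) *If $G$ is an I-map, then $\pi(G)\asymp\epsilon^{h(G)}$. Otherwise $\pi(G)\lesssim\epsilon^k$ for every $k$.*

*Proof.* The BGe score is $\pi_v(S)\propto p(S\cup\{v\})/p(S)$, where the marginal likelihood of a set $Y$ of variables has the form

$$p(Y)=c_Y\,\kappa_N^{|Y|}\,(\det\Lambda_{YY})^{-(N'+|Y|)/2}\prod_{j=1}^{|Y|}\Gamma\Big(\frac{N'+j}2\Big)$$

(Kuipers et al., 2014). Here $c_Y$ and $N'-N$ are constants, $\kappa_N$ does not depend on $Y$, and $\Lambda/N$ is the true covariance matrix plus $O_P(N^{-1/2})$. Let $r$ be the partial correlation of $u$ and $v$ given $S$, computed from $\Lambda$. Substitution gives

$$\frac{\pi_v(S\cup\{u\})}{\pi_v(S)}\asymp N^{1/2}\cdot N^{-1}(1-r^2)^{-N/2},$$

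where $N^{1/2}$ comes from the gamma functions and the rest from the determinants. If $u$ and $v$ are independent given $S$, then $Nr^2\lesssim1$ and the ratio is $\asymp\epsilon$. Otherwise it grows exponentially in $N$. This proves (a).

If $G$ is not an I-map, then some $v$ depends on its non-descendants given $G_v$. By Gaussianity, it depends on a single non-descendant $u$ given $G_v$, so adding $u\to v$ gains an exponential factor. Repeating this leads to an I-map.

All DAGs in Chickering's sequence from $G^*$ to an I-map are I-maps. Hence each addition in it multiplies the probability by a factor $\asymp\epsilon$. Following the sequence backwards proves (b). It also shows that $\pi(G^*)\asymp1$, and (c) follows. □

By (2) and Lemma 1(b), structure-MCMC has $\tau\lesssim1$. We need one more standard fact.

**Lemma 2.** *Let $x-c-y$ be a path of $G^*$ on which $c$ is not a collider. If an I-map contains $x\to c\leftarrow y$, then $x$ and $y$ are adjacent in it.*

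*Proof.* Otherwise the parents of one of them d-separate $x$ and $y$ in the I-map. This set omits $c$, so the path is active in $G^*$, contradicting faithfulness. □

## 3 LAYERING-MCMC ON LARGE DATA SETS

We first construct forests whose equivalence classes are cut by a bottleneck. We then give two upper bounds, one for all $M$ and a sharper one for small $M$.

### 3.1 A BOTTLENECK

**Definition 1.** A *spider* consists of a center $c$ and otherwise disjoint *legs*, each either short, $c\to x$, or long, $c\to x\to z$. A spider with only short legs is a *star*. In a DAG with depth function $d$, a leg is *aligned* if $d(x)=d(c)+1$ and, for a long leg, $d(z)=d(c)+2$.

In this subsection $G^*$ is a disjoint union of two spiders, with centers $a$ and $b$.

**Example 1.** Two stars with leaf sets $L_a$ and $L_b$ have the root-partition $(\{a,b\},\,L_a\cup L_b)$. Reversing one arc $a\to x$ gives an equally probable DAG, whose root-partition is $(\{x,b\},\,\{a\}\cup L_b,\,L_a\setminus\{x\})$. One star has slid past the other.

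**Lemma 3.** *In an I-map $G$, each spider has at most $h(G)+1$ legs that are not aligned.*

*Proof.* Let $c$ be the center. Charge each extra arc to the leg that contains its head or, if the head is $c$, to the leg that contains its tail, whenever there is such a leg. At most $h(G)$ legs are charged.

If two legs have $x\to c$ and $x'\to c$, then Lemma 2 gives an extra arc between $x$ and $x'$. So at most one such leg is uncharged. Every other uncharged leg has $c\to x$. If it is long, it also has $x\to z$, because $z\to x$ would force an extra arc between $c$ and $z$. Thus $c$ is the only parent of $x$, and $x$ is the only parent of $z$, so the leg is aligned. □

Fix an integer $H\ge0$. Call a partition *cheap* if it is the root-partition of an I-map with $h\le H$, and call a layering cheap if it is the layering of a cheap partition. A partition is *balanced* if $a$ and $b$ lie in the same part.

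**Definition 2.** The number $H$ is a *barrier* if the following holds for all cheap balanced $R$ and all cheap unbalanced $R'$. No relocation or swap takes $R$ to $R'$, or the layering of $R$ to the layering of $R'$. Doing nothing counts as a relocation.

**Lemma 4.** *If $H$ is a barrier, then $\tau\gtrsim N^{(H+1)/2}$, whether or not the sampler is extended.*

*Proof.* Let $\Omega$ consist of the layerings of the cheap balanced partitions. By assumption, it contains no layering of a cheap unbalanced partition. So the layering of $G^*$ is in $\Omega$, while reversing one arc at $a$ gives an equivalent DAG whose layering is not. Hence $\pi(\Omega)\asymp\pi(\Omega^c)\asymp1$.

Let $\eta$ be the total probability of the partitions that are not cheap. By Lemma 1(c), $\eta\lesssim\epsilon^{H+1}$. A relocation or swap out of $\Omega$ ends in a layering that is not cheap, so these moves carry a flow of at most $\eta$. A re-partition step out of $\Omega$ moves between two partitions that are not both cheap, so these steps carry a flow of at most $2\eta$. Now apply (1). □

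**Lemma 5.** *The number $H$ is a barrier in each of the following cases.*

(a) *The spider at $a$ has $2H+5$ long legs, and the spider at $b$ is a star with at least $M+2H+4$ leaves.*

(b) *Both spiders are stars with at least $H+2M+3$ leaves.*

*Proof.* Suppose some move violates Definition 2. Let $d,d'$ be the depth functions of $R,R'$, and let $\lambda,\lambda'$ give the index of each node's block before and after the move. We use two facts, valid for partitions and layerings alike.

- The block index is a nondecreasing function of the depth. A set of more than $M$ nodes is a part if and only if it is a block.
- Two unmoved nodes keep their relative position: earlier, same block, or later. So do two nodes moved by the same relocation.

By Lemma 3, more than $M$ leaves of $b$ are aligned in each of $R$ and $R'$. Their part is therefore a block.

(a) By Lemma 3, at least three legs of $a$ and three leaves of $b$ are aligned in both $R$ and $R'$. Choose such a leg $(x,z)$ and such a leaf $y$. If the move is a swap, choose them to avoid the swapped nodes. Before the move,

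$$\lambda(a)=\lambda(b)<\lambda(x)=\lambda(y)<\lambda(z).$$

After the move,

$$\begin{aligned}&\lambda'(b)<\lambda'(y)\le\lambda'(a)\ \text{ and }\ \lambda'(y)<\lambda'(x)&&\text{if }d'(a)>d'(b),\\&\lambda'(x)\le\lambda'(b)<\lambda'(y)\ \text{ and }\ \lambda'(z)\le\lambda'(y)&&\text{if }d'(a)<d'(b).\end{aligned}$$

Either way, $x$ and $y$ have been separated. So the move is a relocation from their block, it moves exactly one of them, and it moves none of $a,b,z$. The first case is then impossible, because $a$ and $b$ have been separated. In the second case, $x$ has changed position relative to $b$, and $y$ relative to $z$. So both were moved, a contradiction.

(b) Each star has at least $2M+2$ aligned leaves in each of $R$ and $R'$. Before the move, the aligned leaves of both stars lie in one block $Y$, directly after the block of $a$ and $b$. By symmetry, assume $d'(a)>d'(b)$. Then $\lambda'(b)<\lambda'(y)\le\lambda'(a)$ for every leaf $y$ of $b$ that is aligned in $R'$. So $a$ or $b$ was moved, and hence at most one node in $Y$ or in a later block was moved.

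The leaves of $b$ in blocks before $Y$ are parents of $b$. By Lemma 2 they lie in distinct parts, so each such block holds at most $M$ of them. A new block receives nodes from at most two old blocks. Among the at least $2M+2$ leaves of $b$ aligned in $R'$, there is therefore an unmoved leaf $y$ that came from $Y$ or from a later block.

At least $2M+1$ leaves $x$ of $a$ lie in $Y$ and are unmoved. They share a new block, which is a single part because of its size. They also satisfy $\lambda'(x)\le\lambda'(y)\le\lambda'(a)$. So they are parents of $a$ of equal depth, contradicting Lemma 2. □

On $n$ nodes, case (a) allows $H=\lfloor(n-M-16)/6\rfloor$ and case (b) allows $H=\lfloor n/2\rfloor-2M-4$, provided these are nonnegative. The resulting exponents $(H+1)/2$ are at least $(n-M-15)/12$ and $n/4-M-2$, respectively. When $H<0$, these bounds are trivial.

The bottleneck also affects estimates of arc probabilities. In case (b), let the stars at $a$ and $b$ have $p$ and $q$ leaves. The posterior tends to the uniform distribution on $(p+1)(q+1)$ DAGs. For a leaf $x$ of $a$, the probability of $x\to a$ tends to $1/(p+1)$, but conditionally on $\Omega$ it tends to $q/(pq+1)$. So $f(B):=\pi(x\to a\mid B)$ has $|\mathrm{Cov}(f,1_\Omega)|\asymp1$. By Cauchy–Schwarz, the asymptotic variance of the time average of $f$ is at least $2\,\mathrm{Cov}(f,1_\Omega)^2/\mathcal E(1_\Omega)-\mathrm{Var}f\gtrsim N^{(H+1)/2}$.

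### 3.2 AN UPPER BOUND FOR ALL LAYER SIZES

**Definition 3.** A *level function* of $G$ is a map $d:V\to\mathbb Z$ that increases strictly along arcs. A node is *loose* if it is not on the lowest level and has no parent whose level is smaller by exactly one.

The nonempty levels of $d$ form an ordered partition $R(d)$. Giving each loose node a parent in the preceding part yields a DAG with root-partition $R(d)$. By Lemma 1(a), if at most $j$ nodes are loose, then

$$\pi(R(d))\gtrsim\epsilon^{j}\,\pi(G).\tag{3}$$

If $R$ and $R'$ are one permitted move apart, then their layerings are equal or are joined by a flow $\gtrsim\min\{\pi(R),\pi(R')\}$. Likewise, layerings $B$ and $B'$ that are one swap apart are joined by a flow $\gtrsim\min\{\pi(B),\pi(B')\}$.

**Proposition 6.** *Layering-MCMC has $\tau\lesssim N^{(n-M)/2}$.*

*Proof.* For a linear order $\sigma$ of $V$, let $B(\sigma)$ cut $\sigma$ into consecutive blocks of $M$ nodes, the last possibly smaller. Suppose $\sigma$ is a topological order of $G$. Arrange its first $M$ nodes by depth, and append the others as singletons. This partition has the layering $B(\sigma)$ and at most $n-M$ loose nodes, so

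$$\pi(B(\sigma))\gtrsim\epsilon^{n-M}\pi(G).\tag{4}$$

Given any layering $B$, let $G$ be its most probable DAG, so that $\pi(G)\gtrsim\pi(B)$. Let $\sigma$ list the nodes by their depth in $G$. Starting from the root-partition of $G$, split off the last $n-M$ nodes of $\sigma$ as singletons, one at a time from the end. Only these nodes become loose, and we arrive at the layering $B(\sigma)$.

Now follow the path of Lemma 1(b) from $G$ to $G^*$. The topological orders of one DAG are connected by adjacent transpositions. Two DAGs that differ by an addition share a topological order. The ends of a covered arc are adjacent in some topological order, and transposing them reverses the arc; Solus et al. (2021) use such walks for greedy search. Hence adjacent transpositions lead from $\sigma$ to a fixed topological order of $G^*$, through topological orders of DAGs on the path.

Each transposition changes $B(\sigma)$ by at most a swap. By (3) and (4), all flows along the whole route are $\gtrsim\epsilon^{n-M}\pi(B)$. Apply (2). □

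### 3.3 THE LEADING CONSTANT FOR SMALL LAYERS

To shift one set of nodes relative to the rest, it suffices to move the smaller side. This halves the exponent.

**Lemma 7.** *Let $d\le d'$ be level functions of $G$ that differ exactly on $X$. Then node moves lead from $d$ to $d'$ through level functions of $G$ whose loose nodes lie in $X$ or are loose under $d$.*

*Proof.* Change the values on $X$ one at a time, in reverse topological order. Each intermediate map is a level function. Consider a node $y\notin X$ that is not loose under $d$. If it is on the lowest level, it remains so. Otherwise it has a parent $x$ with $d(x)=d(y)-1$. Since $d(x)\le d'(x)<d'(y)=d(y)$, this parent never moves. □

**Proposition 8.** *Extended layering-MCMC and partition-MCMC have $\tau\lesssim N^{n/4+1/2}$.*

*Proof.* Let $G,G'$ be consecutive DAGs on a path of Lemma 1(b). Call two level functions *linked* if node moves and swaps join them through level functions of $G$ or $G'$ with at most $n/2+1$ loose nodes. Start, as before, from the most probable DAG of a layering. By (2) and (3), it suffices to link the depth functions of $G$ and $G'$.

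Let $d\le d'$ be level functions of one DAG, where $d$ has at most one loose node. Lemma 7 links them in two situations:

1. They differ on at most $n/2$ nodes.
2. We have $d'\le d+1$, and $d'$ also has at most one loose node.

For the second, apply the first to $(d,d')$ or to $(d',d+1)$. These pairs differ on complementary sets, and $R(d+1)=R(d)$.

Suppose $G'$ is $G$ with an arc added into $v$; deletions are symmetric. Fix the level of $v$ to $j$, and compute all other levels by the depth recursion. Let $j$ run from the depth of $v$ in $G$ to its depth in $G'$. Only $v$ can be loose, and consecutive functions are linked by rule 2.

Suppose then that $G'$ reverses a covered arc $u\to v$, and let $i$ be the depth of $u$ in $G$. Let $d_{\alpha\beta}$ equal $i+\alpha$ at $u$ and $i+\beta$ at $v$, and obey the depth recursion elsewhere. The depth functions of $G$ and $G'$ are $d_{01}$ and $d_{10}$. For $x\ne u,v$, unrolling the recursion gives

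$$d_{\alpha\beta}(x)=\max\{\ell_0(x),\ \alpha+\ell_u(x),\ \beta+\ell_v(x)\}$$

for some $\ell_0(x),\ell_u(x),\ell_v(x)\in\mathbb Z\cup\{-\infty\}$. Put $Z_u:=\{x:\ell_u(x)>\ell_v(x)\}$ and $Z_v:=\{x:\ell_v(x)>\ell_u(x)\}$.

Assume first that $|Z_u|,|Z_v|\le n/2$. Lowering $u$ to level $i$ in $d_{11}$ gives a level function of $G$ that is at least $d_{01}$ and differs from it only within $Z_u$. Lowering $v$ instead gives a level function of $G'$ that is at least $d_{10}$ and differs from it only within $Z_v$. These two are one swap apart, and rule 1 supplies the remaining links.

Otherwise, by symmetry, $|Z_u|>n/2$. Rule 2 links $d_{01}$ to $d_{12}$, under which only $u$ can be loose. Now move $v$ to level $i$. The result is a level function of $G'$ that is at least $d_{10}$ and agrees with it on $Z_u$. Rule 1 links it to $d_{10}$. □

Let $\gamma(n,M)$ be the infimum of the exponents $\gamma$ such that $\tau\lesssim N^\gamma$ for every faithful Gaussian model on $n$ variables. We have proved our first main result.

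**Theorem 9.** *For $1\le M<n$, layering-MCMC, extended or not, satisfies*

$$\max\Big\{\frac{n-M-15}{12},\ \frac n4-M-2\Big\}\le\gamma(n,M)\le\frac{n-M}2\,.$$

*The extended sampler also satisfies $\gamma(n,M)\le n/4+1/2$. For partition-MCMC, the exponent lies between $n/4-3$ and $n/4+1/2$.*

The lower bounds persist under any maximum indegree $K\ge1$, because the two equivalent DAGs used in Lemma 4 have indegree one.

## 4 SCHEDULE-MCMC

We now drop all assumptions on the data: $\pi$ is any modular posterior, with any families $\mathcal G_v$. We define the state space, show that the chain mixes well given a single DAG, and then compare it with other samplers.

### 4.1 SCHEDULES

For $t\in\mathbb Z^V$ and $S\subseteq V$, write $t(S):=\max_{u\in S}t_u$, with $t(\emptyset)=0$. Let $\phi$ be a distribution on the positive integers, extended by zero to $\mathbb Z$.

**Definition 4.** The random *schedule* of a DAG $G$ is given by $t_v=t(G_v)+e_v$, where the *delays* $e_v$ are independent draws from $\phi$.

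If every delay is 1, the schedule is the root-partition. The recursion itself is familiar from project scheduling and from the mutation models of Beerenwinkel and Sullivant (2009). Here it serves as an auxiliary variable.

Given $G$, the delays and the schedule determine each other, so the schedule has the distribution

$$k_G(t)=\prod_v\phi\big(t_v-t(G_v)\big).$$

This sums to one for every $G$, which is why no bias arises. Define $\pi(t):=\sum_G\pi(G)k_G(t)$.

**Proposition 10.** *We have*

$$\pi(t)=\prod_{v}\ \sum_{S\in\mathcal G_v}\pi_v(S)\,\phi\big(t_v-t(S)\big).$$

*Drawing $t$ from this distribution, and then each parent set independently in proportion to its term, yields a DAG distributed exactly as $\pi$.*

*Proof.* Expand the product. In a nonzero term, $t$ increases strictly along every chosen arc. So the chosen parent sets form a DAG $G$, and the term equals $\pi(G)k_G(t)$. Summing this joint probability over $t$ gives $\pi(G)$. □

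Thus $\pi(t)$ costs one pass over the possible parent sets, as the score of an order or a partition does.

We let $\phi$ be geometric with mean $n$ with probability $1-1/n$, and geometric with mean $n^2$ otherwise. The occasional long delay lets a node pass nodes that are far ahead of it. The mean delay is below $2n$, and $\phi(1)\ge1/(2n)$. For $j\ge1$,

$$1-\frac1n\le\frac{\phi(j+1)}{\phi(j)}\le1-\frac1{n^2},\qquad\sum_{i>j}\phi(i)\ge\frac1n\,4^{-j/n^2}.\tag{5}$$

A step of *schedule-MCMC* picks a node $v$ uniformly, proposes to add a random integer to $t_v$, and accepts by the Metropolis rule. The increment has a fixed symmetric distribution that is positive on $\mathbb Z$ and gives each of $0,\pm1,\pm2$ probability at least $1/10$. Write $q(t,t')$ for the proposal probabilities and $\mathcal E$ for the Dirichlet form.

For DAGs $G,G'$ define

$$w_{GG'}(t,t'):=q(t,t')\min\{k_G(t),k_{G'}(t')\},$$

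$$\delta_{GG'}:=\sum_{t,t'}w_{GG'}(t,t'),\qquad\mathcal E_{GG'}(f):=\tfrac12\sum_{t,t'}w_{GG'}(t,t')\big(f(t)-f(t')\big)^2 .$$

### 4.2 MIXING GIVEN ONE DAG

Let $\mathrm{Var}_G$ denote variance under $k_G$. We bound it by canonical paths (Sinclair, 1992).

**Lemma 11.** *For every DAG $G$, we have $\mathrm{Var}_Gf\le160\,n^7\,\mathcal E_{GG}(f)$.*

*Proof.* For a function $g$ of one delay, (5) gives

$$\sqrt{\phi(j)}\,|g(j)-g(1)|\le\sum_{i<j}(1-n^{-2})^{(j-i)/2}\sqrt{\phi(i)}\,|g(i+1)-g(i)|.$$

The convolution kernel sums to at most $2n^2$. By Young's inequality,

$$\mathrm{Var}_\phi\,g\le4n^4\sum_i\phi(i)\big(g(i+1)-g(i)\big)^2 .$$

The variance of a function of independent variables is at most the sum of its expected one-variable variances (the Efron–Stein inequality). Writing $t^v$ for the schedule obtained by increasing $e_v$ by one, we get

$$\mathrm{Var}_Gf\le4n^4\sum_v\sum_tk_G(t)\big(f(t^v)-f(t)\big)^2.\tag{6}$$

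Every coordinate of $t^v-t$ is 0 or 1. Fix a topological order of $G$, and go from $t$ to $t^v$ by unit increments in reverse order. A schedule $s$ on this path agrees with $t$ on an initial segment of the order and with $t^v$ on the rest. Each of its delays therefore exceeds the corresponding delay of $t$ by 0 or 1. By (5), $k_G(s)\ge(1-1/n)^nk_G(t)\ge k_G(t)/4$.

For fixed $v$, a step from $s$ to $s+1_x$ lies on at most one path. Indeed, $s$ reveals $t$ on the segment ending at $x$, and hence the delays and $t^v$ on that segment. On the remaining nodes it reveals $t^v$ directly. Finally, $t^v$ determines $t$.

Paths have at most $n$ steps. By Cauchy–Schwarz, the double sum in (6) is at most

$$4n^2\sum_{s,x}\min\{k_G(s),k_G(s+1_x)\}\big(f(s+1_x)-f(s)\big)^2\le40n^3\,\mathcal E_{GG}(f).\qquad\square$$

### 4.3 MOVING BETWEEN DAGS

Call two DAGs *neighbors* if they differ in one parent set or by the reversal of one arc. Their root-partitions may be far apart, but their schedules are close.

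**Lemma 12.** *There is an absolute constant $c>0$ such that $\delta_{GG'}\ge c\,n^{-3}$ for all neighbors $G,G'$.*

*Proof.* Remove the one or two nodes whose parent sets differ, together with their descendants, and call the remaining set $A$. It is the same for $G$ and $G'$, and the restriction of $t$ to $A$ has the same law under $k_G$ and $k_{G'}$. The delays have total mean below $2n^2$, so $t(A)\le4n^2$ with probability at least $1/2$. We count only such $t$. By (5), $\sum_{j>4n^2+1}\phi(j)\ge4^{-5}/n$.

Suppose only the parent set of $v$ differs. Both versions lie in $A$, by acyclicity. If $t_v=j>4n^2+1$, then the factor of $v$ is at least $\phi(j)$ in both $k_G(t)$ and $k_{G'}(t)$, because $\phi$ is decreasing. The factors of the descendants agree and sum to one. Using $q(t,t)\ge1/10$, we get $\delta_{GG'}=\Omega(1/n)$.

Suppose $G$ has $u\to v$ and $G'$ has $v\to u$. As both are acyclic, all other parents of $u$ and $v$ lie in $A$. Take $t_u=j>4n^2+1$ and $t_v=j+1$, and obtain $t'$ by moving $v$ to $j-1$. In both $k_G(t)$ and $k_{G'}(t')$, the factors of $u$ and $v$ multiply to at least $\phi(j)\phi(1)$. The delay of each remaining descendant grows by 0, 1, or 2. By (5), this retains a fraction at least $(1-1/n)^{2n}\ge1/16$ of the product of their factors. Since $q(t,t')\ge1/(10n)$, summation gives $\delta_{GG'}=\Omega(n^{-3})$. □

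We combine the two lemmas by a decomposition argument of the kind developed by Madras and Randall (2002) and, for mixtures, by Ge et al. (2018).

**Lemma 13.** *Let $Q$ be a symmetric nonnegative function on pairs of DAGs with $\sum_{G'}Q(G,G')\le\pi(G)$. Suppose that $\delta_{GG'}\ge\delta$ whenever $Q(G,G')>0$ and $G\ne G'$, and that for all $g$,*

$$\mathrm{Var}_\pi\,g\le\frac T2\sum_{G,G'}Q(G,G')\big(g(G)-g(G')\big)^2 .$$

*Then schedule-MCMC has relaxation time $O\big(n^7(1+T/\delta)\big)$.*

*Proof.* The bound on the row sums and the symmetry of $Q$ give

$$\sum_{G,G'}Q(G,G')\min\{k_G(t),k_{G'}(t')\}\le\min\{\pi(t),\pi(t')\}.$$

Hence $\sum Q(G,G')\,\mathcal E_{GG'}(f)\le\mathcal E(f)$. In the same way, $\sum\pi(G)\,\mathcal E_{GG}(f)\le\mathcal E(f)$. Lemma 11 then gives

$$W:=\sum_G\pi(G)\,\mathrm{Var}_Gf\le160\,n^7\,\mathcal E(f).$$

Let $g(G)$ be the mean of $f$ under $k_G$, and write

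$$g(G)-g(G')=[g(G)-f(t)]+[f(t)-f(t')]+[f(t')-g(G')].$$

Square this identity and sum it against $w_{GG'}$, whose marginals are at most $k_G$ and $k_{G'}$. We obtain

$$\delta_{GG'}\big(g(G)-g(G')\big)^2\le3\big(\mathrm{Var}_Gf+2\,\mathcal E_{GG'}(f)+\mathrm{Var}_{G'}f\big).$$

Summing against $Q$ yields $\mathrm{Var}_\pi\,g\le(3T/\delta)(W+\mathcal E(f))$. The claim follows, because the variance of $f$ is $W+\mathrm{Var}_\pi\,g$. □

For a $\pi$-reversible chain that moves between neighboring DAGs, apply Lemma 13 with its flows as $Q$, its relaxation time as $T$, and $\delta=cn^{-3}$.

Now consider order-MCMC. Let $\nu(\sigma,G)$ be proportional to $\pi(G)$ when $\sigma$ is a topological order of $G$, and zero otherwise. Let $P$ be a chain on orders that is reversible for the marginal $\nu(\sigma)$, moves at most one node per step, and has relaxation time $\tau_{\rm order}$. The marginal $\nu(G)$ is within a factor $n!$ of $\pi(G)$. Put

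$$Q_0(G,G'):=\sum_{\sigma,\sigma'}\nu(\sigma)P(\sigma,\sigma')\,\nu(G\mid\sigma)\,\nu(G'\mid\sigma').$$

This function is symmetric, with row sums $\nu(G)$. With $\bar g(\sigma):=\mathbb E_\nu[g\mid\sigma]$, we have

$$\tfrac12\sum Q_0(G,G')\big(g(G)-g(G')\big)^2=\mathbb E_\nu\mathrm{Var}_\nu(g\mid\sigma)+\mathcal E_P(\bar g)\ge\frac{\mathrm{Var}_\nu\,g}{\tau_{\rm order}}\ge\frac{\mathrm{Var}_\pi\,g}{n!\,\tau_{\rm order}}.$$

If $Q_0(G,G')>0$, then $G$ and $G'$ have topological orders $\sigma$ and $\sigma'$ that differ by moving at most one node. Let $t$ place the nodes at $2,4,\dots,2n$ in the order $\sigma$. Changing at most one coordinate, to an odd positive integer, gives a schedule $t'$ in the order $\sigma'$. So $\delta_{GG'}>0$, and the minimum over the finitely many such pairs depends only on $n$. Lemma 13 applies with $Q=Q_0/n!$ and $T=(n!)^2\tau_{\rm order}$.

This completes the proof of our second main result.

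**Theorem 14.** *For every modular posterior, the relaxation time of schedule-MCMC is at most*

$$\min\big\{C\,n^{10}\,\tau_{\rm DAG},\ \ C_n\,\tau_{\rm order}\big\}.$$

*Here $\tau_{\rm DAG}$ is the relaxation time of any $\pi$-reversible chain that moves between neighboring DAGs, $C$ is an absolute constant, and $C_n$ depends only on $n$. In particular, under the assumptions of Section 2.3, schedule-MCMC has $\tau\lesssim1$.*

**Example 2.** Schedule-MCMC can be arbitrarily faster than all such DAG chains. On three nodes, take the unnormalized scores $\pi_x(\{v\})=\pi_y(\{v\})=\theta$ and $\pi_v(\{x,y\})=\theta^2$, with all others equal to 1, and let $\theta\to\infty$. The DAG $x\leftarrow v\to y$ has probability tending to $1/4$, and its neighbors have probability $O(1/\theta)$. So $\tau_{\rm DAG}=\Omega(\theta)$ by (1). The two orders that start with $v$ have probability $\Omega(1)$ and are one move apart, and every order is within one move of them. With uniform proposals, (2) gives $\tau_{\rm order}=O(1)$. By Theorem 14, schedule-MCMC has bounded relaxation time too.

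## 5 CONCLUDING REMARKS

A smaller state space need not give a faster chain. Root-partitions create barriers that are absent from the DAG space, and layers remove them in the worst case only when $M$ is nearly $n$. Random delays remove them while keeping the product form and the correct target distribution.

Theorem 9 is a worst-case statement for fixed $n$, and its hidden constants depend on the model. It is consistent with the gains that Viinikka and Koivisto (2020) observed on data sets of at most a thousand points. We have determined the leading constant of the exponent only for the extended sampler with $M=o(n)$.

The lower bounds concern moves on partitions and layerings. A sampler that sometimes draws a DAG, makes a structure-MCMC step, and maps the result back has $\tau\lesssim1$, by (2) and Lemma 1(b). This is a theoretical reason to include moves in the DAG space. We have not determined whether the edge reversal move of Grzegorczyk and Husmeier (2008) suffices by itself.

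We have not optimized the factor $n^{10}$, and we have not tested schedule-MCMC empirically. It also remains open whether schedules can be merged into layers at a cost exponential only in $M$. The difficulty is that a delayed node depends on the position of its last parent, which may lie in any earlier layer.

## References

Beerenwinkel, N. and Sullivant, S. (2009). Markov models for accumulating mutations. *Biometrika*, 96(3):645–661.

Chickering, D. M. (2002). Optimal structure identification with greedy search. *Journal of Machine Learning Research*, 3:507–554.

Ellis, B. and Wong, W. H. (2008). Learning causal Bayesian network structures from experimental data. *Journal of the American Statistical Association*, 103:778–789.

Friedman, N. and Koller, D. (2003). Being Bayesian about network structure. *Machine Learning*, 50:95–125.

Ge, R., Lee, H., and Risteski, A. (2018). Simulated tempering Langevin Monte Carlo II: An improved proof using soft Markov chain decomposition. arXiv:1812.00793.

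Grzegorczyk, M. and Husmeier, D. (2008). Improving the structure MCMC sampler for Bayesian networks by introducing a new edge reversal move. *Machine Learning*, 71:265–305.

Holley, R. and Stroock, D. (1988). Simulated annealing via Sobolev inequalities. *Communications in Mathematical Physics*, 115:553–569.

Kuipers, J. and Moffa, G. (2017). Partition MCMC for inference on acyclic digraphs. *Journal of the American Statistical Association*, 112:282–299.

Kuipers, J., Moffa, G., and Heckerman, D. (2014). Addendum on the scoring of Gaussian directed acyclic graphical models. *The Annals of Statistics*, 42(4):1689–1691.

Liu, J. S. (1994). The collapsed Gibbs sampler in Bayesian computations with applications to a gene regulation problem. *Journal of the American Statistical Association*, 89:958–966.

Madigan, D. and York, J. (1995). Bayesian graphical models for discrete data. *International Statistical Review*, 63:215–232.

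Madras, N. and Randall, D. (2002). Markov chain decomposition for convergence rate analysis. *The Annals of Applied Probability*, 12(2):581–606.

Niinimäki, T., Parviainen, P., and Koivisto, M. (2016). Structure discovery in Bayesian networks by sampling partial orders. *Journal of Machine Learning Research*, 17:57:1–57:47.

Nikzad, D., Zhilkin, A., Harviainen, J., Kuipers, J., Moffa, G., and Koivisto, M. (2025). Scaling up Bayesian DAG sampling. arXiv:2510.25254.

Sinclair, A. (1992). Improved bounds for mixing rates of Markov chains and multicommodity flow. *Combinatorics, Probability and Computing*, 1:351–370.

Solus, L., Wang, Y., and Uhler, C. (2021). Consistency guarantees for greedy permutation-based causal inference algorithms. *Biometrika*, 108(4):795–814.

Viinikka, J. and Koivisto, M. (2020). Layering-MCMC for structure learning in Bayesian networks. In *Proceedings of the 36th Conference on Uncertainty in Artificial Intelligence*, PMLR 124:839–848.

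Zhou, Q. and Chang, H. (2023). Complexity analysis of Bayesian learning of high-dimensional DAG models and their equivalence classes. *The Annals of Statistics*, 51(3):1058–1085.
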